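# A Short Proof of the Convex Hull Theorem for Online Learning with Sample Path Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of a decision maker who plays against Nature and seeks a high average reward while keeping her average penalty in a convex set. Mannor, Tsitsiklis, and Yu proved that the closed convex hull of the reward-in-hindsight is attainable, and that under a single constraint no continuous attainable function exceeds it. We give short proofs of both statements in their full generality. Attainability follows by solving a least squares problem and completing a square. Tightness follows from one summation by parts. We use no approachability, minimax, calibration, or no-regret theorem. The only quoted result is the strong law of large numbers for martingales.

## 1. Introduction

A decision maker (player P1) repeatedly plays a finite game against an arbitrary opponent (player P2). Hannan (1957) showed that in the long run she can earn as much as the best fixed response to the opponent's empirical distribution. Mannor et al. (2009) asked what remains of this guarantee when each stage also produces a penalty vector whose average must converge to a given convex set. Their main result has two halves. The closed convex hull of the constrained reward-in-hindsight is always attainable (their Theorem 5). When there is a single constraint, it is the largest continuous attainable function (their Theorem 8).

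In this paper we prove both halves directly. For the first, P1 compares the real play with a fictitious play in which she always responds optimally, as in Bernstein and Shimkin (2015). The new ingredient is that the opponent's fictitious action need not have total mass one. It can then be taken to be the residual of a least squares problem, and the minimax theorem is no longer needed. For the second half, we bound the reward of each stage by an affine function of its penalty and add up these bounds.

Section 2 sets up the model and compares our argument with earlier ones. Section 3 proves attainability, and Section 4 proves tightness. Section 5, which neither proof depends on, gives two examples. We conclude in Section 6.

## 2. Problem definition

We use the model of Mannor et al. (2009), which has the following components.

1. Finite action sets $A$ for P1 and $B$ for P2. The corresponding sets of mixed actions are $\Delta(A)$ and $\Delta(B)$.
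2. For each pair $(a,b)$, a reward distribution with mean $R(a,b)\in\mathbb R$ and a penalty distribution with mean $C(a,b)\in\mathbb R^d$, both with finite second moments.
3. A closed convex set $T\subseteq\mathbb R^d$.

At stage $t$, the players choose mixed actions $p_t\in\Delta(A)$ and $y_t\in\Delta(B)$ as functions of the past. They draw $a_t\sim p_t$ and $b_t\sim y_t$ independently. P1 then observes $b_t$ and receives a fresh reward $r_t$ and penalty $c_t$ from the distributions attached to $(a_t,b_t)$. Let $e(b)$ be the $b$th unit vector, and let $\hat m_t=(\hat r_t,\hat c_t,\hat q_t)$ be the average of $m_\tau=(r_\tau,c_\tau,e(b_\tau))$ over $\tau\le t$.

We extend $R$ and $C$ bilinearly to mixed actions and put $m(p,q)=(R(p,q),C(p,q),q)$. Vectors are columns, a prime denotes transposition, and $u^+$ is the componentwise positive part of $u$. For both vectors and matrices, $\|\cdot\|^2$ is the sum of the squared entries.

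### 2.1 Reward-in-hindsight and its convex hull

The following feasibility assumption is in force throughout, as it is in the original theorems.

**Assumption 1** *For each $q\in\Delta(B)$, some $p\in\Delta(A)$ satisfies $C(p,q)\in T$.*

The reward-in-hindsight is

$$r^*(q)=\max\{R(p,q):\ p\in\Delta(A),\ C(p,q)\in T\}. \tag{2.1}$$

We fix a maximizer $p^*(q)$ for each $q$. The closed convex hull $r^c$ is the function whose epigraph is the closed convex hull of the epigraph of $r^*$. It is convex and lower semicontinuous, and $\min R\le r^c\le r^*\le\max R$.

It is also upper semicontinuous, by a standard argument. If $q_n\to q$ and $0<\epsilon<1$, then for large $n$ we can write $q_n=(1-\epsilon)q+\epsilon u_n$ with $u_n\in\Delta(B)$. Hence $r^c(q_n)\le(1-\epsilon)r^c(q)+\epsilon\max R$. Thus $r^c$ is continuous, and therefore uniformly continuous, on $\Delta(B)$.

### 2.2 The objective

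**Definition 1** *A function $r:\Delta(B)\to\mathbb R$ is* attainable *if P1 has a strategy under which, against every strategy of P2, almost surely*

*(i) $\liminf_{t\to\infty}(\hat r_t-r(\hat q_t))\ge0$, and*

*(ii) $\operatorname{dist}(\hat c_t,T)\to0$.*

### 2.3 Removing the noise

The martingale strong law states that if $(X_t)$ is a martingale difference sequence with $\sup_t\mathbb E\|X_t\|^2<\infty$, then $X_1+\dots+X_t=o(t)$ almost surely (see Hall and Heyde, 1980, Theorem 2.18). Both $m_t-m(p_t,e(b_t))$ and $m_t-m(p_t,y_t)$ are such sequences. Hence, for any pair of strategies, almost surely,

$$t\,\hat m_t=\sum_{\tau=1}^t m(p_\tau,e(b_\tau))+o(t)=\sum_{\tau=1}^t m(p_\tau,y_\tau)+o(t). \tag{2.2}$$

### 2.4 Related works

Mannor et al. (2009) prove attainability twice. One proof invokes the approachability theorem of Blackwell (1956), which for convex sets rests on projection and on the minimax theorem. The other relies on the existence of calibrated forecasts.

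The simplest earlier proof that we know, and the closest to ours, is due to Bernstein and Shimkin (2015). The idea of building a fictitious play out of responses, and of bounding its squared distance from the real play, is theirs. Anagnostides et al. (2026) apply that method to outer products of actions, as we do. Both papers compute a saddle point of a zero-sum game at every stage and obtain their key inequality from the minimax theorem. Our Lemma 2 obtains the same kind of bound from the first-order condition of a single smooth minimization. The function minimized, a sum of squared positive parts, is familiar from Brown and von Neumann (1950) and Hart and Mas-Colell (2000).

Two other methods avoid saddle points by bringing in different tools. Mannor et al. (2014) run a regret minimization algorithm in blocks. Fishelson and Mohri (2026) use harmonically weighted averages, whose analysis rests on norm bounds for the discrete Hilbert transform.

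For tightness, the only earlier proof that we know is that of Mannor et al. (2009). We keep their idea that P2 should play in phases, ordered by the marginal value of the constraint. They analyze this strategy through parametric linear programming, an auxiliary program over all phases, and an iterated exchange argument. We replace these three steps by one summation by parts.

## 3. Attainability of the Convex Hull by Least Squares

In the strategy of Table 1, P1 maintains an $|A|\times|B|$ matrix $D_t$, which is the real joint play minus the fictitious joint play. Ties are broken by any fixed rule. Since $p_t$ depends only on $(b_1,\dots,b_{t-1})$, which takes finitely many values, no question of measurability arises.

> 1. Set $D_0=0$.
> 2. For $t=1,2,\dots$:
>
>    (a) Play a mixed action $p_t$ that minimizes $\|(D_{t-1}'p)^+\|^2$ over $p\in\Delta(A)$.
>
>    (b) Let $w_t=(D_{t-1}'p_t)^+$. Write $w_t=s_tq_t$ with $s_t\ge0$ and $q_t\in\Delta(B)$, and let $x_t=p^*(q_t)$. (If $w_t=0$, any $q_t$ will do.)
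>
>    (c) After observing $b_t$, set $D_t=D_{t-1}+p_t\,e(b_t)'-x_t\,w_t'$.

Table 1: The least squares strategy.

**Lemma 2** *For every sequence $b_1,b_2,\dots$ and every $t$, we have $\|D_t\|^2\le2t$.*

**Proof** Write $D,p,w,x,e$ for $D_{t-1},p_t,w_t,x_t,e(b_t)$. The function minimized in step (a) is differentiable, with gradient $2Dw$ at $p$. Its derivative in the feasible direction $x-p$ is nonnegative, so

$$x'Dw\ \ge\ p'Dw=\|w\|^2.$$

Since $D'p\le w$, we have $p'De\le w'e$. The matrices $pe'$ and $xw'$ have nonnegative entries, and $\|p\|,\|x\|\le1$, so $\|pe'-xw'\|^2\le1+\|w\|^2$. Therefore

$$\begin{aligned}
\|D_t\|^2-\|D\|^2&=2p'De-2x'Dw+\|pe'-xw'\|^2\\
&\le 2w'e-\|w\|^2+1\ =\ 2-\|w-e\|^2\ \le\ 2 .
\end{aligned}$$

Summing over the stages gives the claim. ■

**Theorem 3** *Under Assumption 1, the function $r^c$ is attainable, for every $d$ and every closed convex $T\subseteq\mathbb R^d$.*

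**Proof** Let P1 follow Table 1. By Lemma 2,

$$\sum_{\tau=1}^t p_\tau\,e(b_\tau)'=\sum_{\tau=1}^t s_\tau\,p^*(q_\tau)\,q_\tau'+o(t). \tag{3.3}$$

Adding up all the entries gives $\sum_{\tau\le t}s_\tau=t+o(t)$. The vector $m(p,q)$ is a linear function of the matrix $pq'$. Applying this function to Eq. (3.3) and using Eq. (2.2), we obtain, almost surely,

$$\hat m_t=(\bar r_t,\bar c_t,\bar q_t)+o(1),\qquad\text{where}\quad(\bar r_t,\bar c_t,\bar q_t)=\frac{\sum_{\tau\le t}s_\tau\,m(p^*(q_\tau),q_\tau)}{\sum_{\tau\le t}s_\tau}.$$

By Eq. (2.1), each point $m(p^*(q_\tau),q_\tau)$ lies in the convex set $\{(r,c,q):r\ge r^c(q),\ c\in T\}$. Hence $\bar r_t\ge r^c(\bar q_t)$ and $\bar c_t\in T$. The first relation and the uniform continuity of $r^c$ give condition (i) of Definition 1. The second gives condition (ii). ■

**Remark 4** *The same argument shows that calibrated play attains $r^c$ (Mannor et al., 2009, Theorem 10). There $p^*$ is Borel and $p_t=p^*(q_t)$, where the forecasts $q_t$ satisfy $\sum_{\tau\le t}g(q_\tau)(e(b_\tau)-q_\tau)=o(t)$ almost surely whenever $g$ is the indicator of a Borel set. By linearity and uniform approximation, this holds for every bounded Borel $g$. Taking $g$ to be each coordinate of $p^*$ gives Eq. (3.3) with $s_\tau=1$. Eq. (2.2) still holds, with $q_t$ included in the conditioning at stage $t$.*

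## 4. Tightness of the Convex Hull by Summation by Parts

We now take $d=1$ and $T=\{c:c\le c_0\}$. Subtracting $c_0$ from all penalties, we may assume that $c_0=0$. We need a Lagrange multiplier for the program (2.1). Its existence is a standard case of linear programming duality, which we verify directly for completeness.

**Lemma 5** *For each $q\in\Delta(B)$, there is a $\lambda\ge0$ such that*

$$R(p,q)\le r^*(q)+\lambda\,C(p,q)\qquad\text{for all }p\in\Delta(A). \tag{4.4}$$

**Proof** Put $\rho_a=R(a,q)-r^*(q)$ and $\gamma_a=C(a,q)$. By linearity, it suffices to obtain $\rho_a\le\lambda\gamma_a$ for all $a\in A$. Let $\lambda$ be the least nonnegative number for which this holds whenever $\gamma_a>0$, and consider an action $a$ with $\gamma_a\le0$.

This action is feasible in (2.1), so $\rho_a\le0$, which settles the case $\lambda=0$. If $\lambda>0$, some action $j$ has $\gamma_j>0$ and $\rho_j=\lambda\gamma_j$. Mixing $a$ and $j$ with weights proportional to $\gamma_j$ and $-\gamma_a$ gives zero penalty. Hence $0\ge\gamma_j\rho_a-\gamma_a\rho_j=\gamma_j(\rho_a-\lambda\gamma_a)$. ■

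**Theorem 6** *Let $d=1$ and $T=\{c:c\le c_0\}$, and let Assumption 1 hold. Then every continuous attainable function $\tilde r$ satisfies $\tilde r\le r^c$ on $\Delta(B)$.*

**Proof** It suffices to show that

$$\tilde r(q)\le\sum_{i=1}^k\alpha_i\,r^*(q^i) \tag{4.5}$$

for every convex combination $q=\sum_{i=1}^k\alpha_iq^i$ with $q^i\in\Delta(B)$ and $\alpha_i>0$. Indeed, the epigraph of $\tilde r$ then contains the convex hull of the epigraph of $r^*$. Being closed, it contains the epigraph of $r^c$.

Let $\lambda_i$ be the multiplier that Lemma 5 gives for $q^i$. Relabel so that $\lambda_1\ge\dots\ge\lambda_k$, and put $\lambda_{k+1}=0$. For a horizon $N$, let $t_i=\lfloor(\alpha_1+\dots+\alpha_i)N\rfloor$, with $t_0=0$. The *$N$-schedule* plays $q^i$ at the stages $t_{i-1}<t\le t_i$.

Let P2 play arbitrarily at stage 1, and follow the $n!$-schedule at the stages $(n-1)!<t\le n!$, for each $n\ge2$. From now on $N=n!$ and $n\to\infty$. Then P2 follows the $N$-schedule at all but $o(N)$ of the first $N$ stages.

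Let P1 use a strategy that attains $\tilde r$, and fix a sample path on which Eq. (2.2) and both conditions of Definition 1 hold. Then $\hat q_N\to q$. By condition (ii), the sums $S_t=\sum_{\tau\le t}C(p_\tau,y_\tau)$ satisfy $S_{t_i}\le o(N)$ for each $i$. Adding Eq. (4.4) over the stages and summing by parts, we get

$$\begin{aligned}
N\hat r_N-N\sum_{i=1}^k\alpha_ir^*(q^i)&\le\sum_{i=1}^k\lambda_i\,(S_{t_i}-S_{t_{i-1}})+o(N)\\
&=\sum_{i=1}^k(\lambda_i-\lambda_{i+1})\,S_{t_i}+o(N)\ \le\ o(N),
\end{aligned}$$

because each $\lambda_i-\lambda_{i+1}$ is nonnegative. Condition (i) and the continuity of $\tilde r$ give $\tilde r(q)\le\liminf\hat r_N$, and Eq. (4.5) follows. ■

## 5. Two Examples

Theorem 6 also yields the negative result of Mannor et al. (2009, Proposition 4). Their game has $c_0=0$ and the reward-penalty pairs

$$\begin{pmatrix}(1,-1)&(1,1)\\(0,-1)&(-1,-1)\end{pmatrix}.$$

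If $q$ is the frequency of the second column, then $r^*(q)=1$ for $q\le1/2$, and $r^*(q)=\frac12+\frac1{2q}-q$ otherwise. This function is continuous, and $r^c(1/2)\le(r^*(0)+r^*(1))/2=1/2<r^*(1/2)$. Hence $r^*$ is not attainable.

The same authors ask whether tightness persists with two constraints. The next example shows that the hypothesis $d=1$ cannot be dropped.

**Proposition 7** *Let $A=\{0,1\}$, $B=\{1,2\}$, $R(a,b)=a$, $C(a,b)=a\,e(b)$, and $T=\{c:c\le(\frac12,\frac12)\}$. Then $r^c\le\frac12$, but the function $1-\frac12\max_bq(b)$, which equals $\frac34$ at the uniform $q$, is attainable.*

**Proof** We have $r^*(e(1))=r^*(e(2))=\frac12$, so $r^c\le\frac12$. Let $u_t$ be the probability with which P1 plays action 1 at stage $t$, and define the slacks

$$z_t(j)=\frac t2-\sum_{\tau\le t}u_\tau1\{b_\tau=j\},\qquad j=1,2.$$

P1 takes $u_t=1$ if both slacks are positive at time $t-1$, and $u_t=\frac12$ otherwise. The slacks remain nonnegative multiples of $\frac12$, so condition (ii) holds by Eq. (2.2).

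The total slack $z_t(1)+z_t(2)=t-\sum_{\tau\le t}u_\tau$ changes only at stages with $u_\tau=\frac12$, where it grows by $\frac12$. Just before the last such stage $\tau\le t$, one slack was zero. The other, say slack $j$, was at most half the number of earlier stages at which P2 did not play $j$. Hence

$$t-\sum_{\tau\le t}u_\tau\le\frac t2\max_b\hat q_t(b)+\frac12,$$

and condition (i) follows from Eq. (2.2). ■

## 6. Conclusions

Each half of the convex hull theorem comes from summing a one-stage inequality. For attainability, the squared discrepancy between the real and the fictitious play grows by at most 2 per stage. For tightness, a stage's expected reward exceeds $r^*$ by at most a multiplier times its expected excess penalty. The assumption of a single constraint is what allows the multipliers to be sorted. Proposition 7 shows that with several constraints P1 can do better than $r^c$, and we leave open the description of the attainable functions in that case.

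## References

I. Anagnostides, G. Farina, M. Fishelson, H. Luo, and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research*, 16:747–773, 2015.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

G. W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games*, volume I, pages 73–79. Princeton University Press, 1950.

M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume III, pages 97–139. Princeton University Press, 1957.

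S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043, 2014.

S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 10:569–590, 2009.
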